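# Feasibility Mixing in Constrained Reinforcement Learning: Sharp Bounds on the Number of Cost Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many cost evaluations are needed to turn two policies on opposite sides of a budget into one stationary policy that meets it. An evaluation returns the normalized discounted totals of any stationary policy from a fixed initial distribution, and gives no other access to the dynamics. Let the two policies differ in at most $m$ states, let $H\ge2$ be the effective horizon, and let $\tau=2^{-L}\le1/16$ be the tolerance. Deterministic procedures with exact evaluations need
$$\min\{\log_2m,\ \tfrac12\log_2H+\sqrt{2L}\}$$
calls in the worst case, up to an additive term logarithmic in this quantity, and that many suffice. For unrestricted $m$, small $\tau$ and evaluation error $\tau^2$, the randomized complexity is $\Theta(\log H+\sqrt{L/\log L})$.

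**Keywords:** constrained reinforcement learning, policy splitting, feasibility mixing, query complexity

## 1. Introduction

Budgeted decision problems, such as advertising campaigns, are commonly modeled as Constrained Markov Decision Processes (CMDPs). With one budget, an optimal policy can be taken to be a mixture of two deterministic ones (Beutler and Ross (1985); Altman (1999); Feinberg and Rothblum (2012)). Chen et al. (2020) build a model-free method on this fact. Their first stage solves penalized problems to obtain a policy $\pi_1$ that underspends and a policy $\pi_2$ that overspends. Their second stage, *feasibility mixing*, calls a cost oracle until it finds a weight $t$ for which $(1-t)\pi_1+t\pi_2$ meets the budget within a tolerance $\tau$.

Each call means running or evaluating a new policy, so the number of calls matters. Chen et al. (2020) search by bisection or linear interpolation and give no bound. They show that the exact candidates differ in one state when the optimum is unique and the initial distribution has full support. They also ask what happens when the candidates differ in more states, and recommend feasibility mixing for that case.

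Several lines of work bear on this search. Ma et al. (1990) tune a mixing weight by stochastic approximation. Banijamali et al. (2019) prove that optimizing over mixtures of many policies is NP-hard. Calvo-Fullana et al. (2021) and Lu et al. (2026) avoid mixing by changing the learning algorithm. In numerical analysis, bisection is worst-case optimal for locating a zero of a smooth function (Sikorski (1982)), while a doubly logarithmic number of calls suffices on average under a Wiener prior (Novak et al. (1995)). These bounds do not transfer to our problem, because cost curves of discounted processes are special and a procedure may evaluate policies off the segment between the candidates. We know of no earlier lower bound for feasibility mixing.

In this paper, we show how far the second stage can be improved when it sees only discounted totals. Write $H=1/(1-\gamma)\ge2$ and $L=\log_2(1/\tau)\ge4$, and let $m$ bound the number of states where the candidates differ. The optimal number of exact evaluations for deterministic procedures is $\min\{\log_2m,\frac12\log_2H+\sqrt{2L}\}$, with all three leading constants sharp. Plain bisection can need $L-O(1)$ calls. The lower bound allows arbitrary stationary policies to be evaluated and returned. For $H\ge10^4L$ and unrestricted $m$, it holds even when the candidates are exact Lagrangian optima on the two sides of the optimal multiplier and their costs are far apart.

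Randomization changes the answer. For unrestricted $m$, small $\tau$ and evaluation error $\tau^2$, the optimal number of calls becomes $\Theta(\log H+\sqrt{L/\log L})$.

The deterministic lower bound embeds in the CMDP an elimination tournament among the policies that the procedure has tried. It treats a policy as a source of coin flips for a finite automaton, in the tradition of Hellman and Cover (1970) and Mossel and Peres (2005). The randomized upper bound borrows from Sagraloff (2012) the idea of treating a cluster of roots as one multiple root.

Section 2 defines the problem, and Section 3 gives the deterministic upper bound. Section 4 proves the matching lower bound. Section 5 treats randomized procedures, and Section 6 discusses the scope of the results.

## 2. Problem Setting

Consider a finite CMDP with rewards $r$ and costs $c$ in $[0,1]$, initial distribution $\rho$ and discount factor $\gamma\in[1/2,1)$. Define the normalized cost
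$$\mathcal C(\pi)=(1-\gamma)\,\mathbb E_{s_0\sim\rho,\pi}\sum_{j\ge0}\gamma^jc(s_j,a_j),$$
and define $\mathcal R(\pi)$ from $r$ in the same way. The goal is to maximize $\mathcal R$ subject to $\mathcal C\le B$.

Let $\lambda^\star$ be an optimal multiplier. If $\pi_1$ and $\pi_2$ are optimal from every state for the reward $r-\lambda^\star c$, so is any policy $\pi$ that uses only their actions. Its reward is then the constrained optimum plus $\lambda^\star(\mathcal C(\pi)-B)$, so it only remains to meet the budget.

A *mixing procedure* is given $\gamma,\rho,r,c,B,\tau$ and two deterministic policies with $\mathcal C(\pi_1)\le B\le\mathcal C(\pi_2)$, together with these two costs. It does not know the transitions. In one *call*, it submits any stationary policy $\pi$ and receives $\mathcal C(\pi)$ and $\mathcal R(\pi)$. It must return a stationary policy with
$$|\mathcal C(\pi)-B|\le\tau.\tag{1}$$
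Our hard instances have $r=c$. For them, (1) says exactly that $\pi$ is $\tau$-optimal and $\tau$-feasible.

Let $N(m,H,\tau)$ be the least worst-case number of calls of a deterministic procedure, over instances whose candidates differ in at most $m$ states. Throughout, $\tau\le1/16$, $\log$ has base two, and implied constants are absolute. We write
$$H=\frac1{1-\gamma},\qquad L=\log\frac1\tau,\qquad \Psi=\tfrac12\log H+\sqrt{2L},\qquad \Phi=\min\{\log m,\Psi\}.$$

At a state where the candidates differ, call their actions $0$ and $1$. A policy using only their actions is a vector $x$ whose coordinate $x_s$ is the probability of action $1$ at $s$. The policy with all coordinates equal to $t$ is denoted $\pi[t]$. Our algorithms submit only such vectors, and our hard instances have no other actions.

## 3. Mixing with Few Evaluations

The cost curve is best viewed in an angular variable. Put
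$$g(\theta)=\mathcal C\big(\pi[\sin^2(\theta/2)]\big)-B,\qquad b=(2H)^{-1/2}.$$

**Lemma 1** *For every real $\theta$ and every $j\ge0$, we have $|g^{(j)}(\theta)|\le4\,j!\,b^{-j}$.*

**Proof** Write $\mathcal C(\pi[t])=(1-\gamma)\sum_j\gamma^j\rho^\top P_t^jc_t$, where $P_t$ and $c_t$ are affine in $t$. For complex $t$, both have $\infty$-norm at most $|t|+|1-t|$. If $t=\sin^2(\theta/2)$ and $|\operatorname{Im}\theta|\le b$, then
$$|t|+|1-t|=\cosh(\operatorname{Im}\theta)\le1+b^2.$$
Since $1-\gamma(1+b^2)\ge(1-\gamma)/2$, the series converges uniformly on this strip, and $|g|\le2(1+b^2)+1\le4$ there. Cauchy's estimate gives the claim. ■

A *bracket* is an interval at whose left endpoint the observed value of $g$ is nonpositive and at whose right endpoint it is nonnegative.

---
**Algorithm 1** Bisection with a Final Interpolation

**Input:** a bracket $J_0$ and an integer $k\ge1$.

1. For $i=1,\dots,k$, evaluate $g$ at the midpoint $\theta_i$ of $J_{i-1}$, and let $J_i$ be a half that is a bracket.
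2. Interpolate the observed values at $\theta_1,\dots,\theta_k$ and the endpoints of $J_k$ by a polynomial of least degree.

**Output:** a root $\hat\theta\in J_k$ of this polynomial.

---

**Lemma 2** *If $|J_0|\le2^{-s}b$ with $s\ge0$, and evaluations have error at most $\eta$, then*
$$|g(\hat\theta)|\le4\cdot2^{-sk-k(k+1)/2}+(k+1)^3\eta.$$

**Proof** The nodes are $\theta_1,\dots,\theta_k$ and possibly one endpoint $\theta_0$ of $J_0$. We have $|\hat\theta-\theta_i|\le|J_i|\le2^{-s-i}b$. The interpolation remainder formula and Lemma 1 give the first term.

For the second, consider the Lagrange coefficient $\prod_{j\ne i}(\hat\theta-\theta_j)/(\theta_i-\theta_j)$. If $j>i$, then $|\theta_i-\theta_j|\ge|J_j|$, so the factor has modulus at most one. For $j<i$, the differences $\theta_i-\theta_j$ are distinct nonzero integer multiples of $|J_i|$. These factors contribute at most $\prod_{l=1}^k(1+1/l)^2=(k+1)^2$. There are at most $k+1$ nodes. ■

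**Theorem 1** *We have $N(m,H,\tau)\le\Phi+6$. Moreover, $\Psi+6$ calls suffice even with evaluation errors up to a sufficiently small constant times $\tau/L^{3/2}$.*

**Proof** Bisect $[0,\pi]$ a total of $\lceil\log(\pi/b)\rceil\le\frac12\log H+4$ times. Then run Algorithm 1 with $k=\lceil\sqrt{2L}\rceil+1$. Since $k(k+1)/2\ge L+3$, Lemma 2 gives $|g(\hat\theta)|\le\tau/2+(k+1)^3\eta$. This proves the claims involving $\Psi$.

Alternatively, order the differing states, and consider the policies that use action $1$ on a prefix and action $0$ elsewhere. With $\lceil\log m\rceil$ calls, binary search finds two consecutive ones with costs $C_0\le B\le C_1$. We may assume both inequalities are strict.

When these two policies are mixed, the weight $t$ enters only one Bellman equation. By Cramer's rule, the cost is a ratio of affine functions of $t$ with a positive denominator (compare the line theorem of Dadashi et al. (2019)). It therefore equals
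$$\frac{(1-t)C_0+\alpha tC_1}{1-t+\alpha t}$$
for some $\alpha>0$. One call at $t=1/2$ determines $\alpha$, and hence a policy with cost exactly $B$. The total is at most $\log m+2$. ■

## 4. Lower Bound for Deterministic Mixing

We describe the hard CMDPs as automata that flip coins. A *coin* is a probability distribution $\mu$ on the states where the candidates differ. Flipping it means moving to a state drawn from $\mu$ and observing the action taken there. Under policy $x$, flips are independent and show $1$ with probability $\mu\cdot x$, the *bias* of the coin.

A *machine* has a start node and finitely many other nodes, each with its own coin. The coins have disjoint supports. At a node, the machine flips the coin, if there is one. It then moves at random, depending on the node and the outcome, to a node or to one of two halting states, accept and reject. Discounting can be removed exactly, as follows.

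**Lemma 3** *Give each node a weight $\omega>0$, and give the halting states weight one. Suppose that at each node $v$, for each outcome,*
$$\mathbb E\big[\omega(v)/\omega(\text{next})\big]\le\gamma.\tag{2}$$
*Then there is a CMDP with $r=c$ in which $\mathcal C(x)=\omega(\text{start})\,\mathbb P_x(\text{accept})$ for every $x$. The same formula, with the node's weight, holds from every state of a node. Only the transitions of this CMDP depend on the machine.*

**Proof** Add to the differing states an initial state, an absorbing accept state with cost one, and an absorbing reject state. All other costs are zero. States used by no coin lead to reject.

The machine defines a kernel $p_0$ on the remaining states, which inherit the weights of their nodes. At nonabsorbing states, put
$$p(s,a,s')=p_0(s,a,s')\,\frac{\omega(s)}{\gamma\,\omega(s')}.$$
By (2), these numbers sum to at most one. Send the missing mass to reject. For a path from $s$ that first reaches accept after $j$ steps, $\gamma^j\prod p=\omega(s)\prod p_0$. Summing over paths proves the formula. ■

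**Theorem 2** *For all $m\ge1$, $H\ge2$ and $\tau\le1/16$,*
$$N(m,H,\tau)\ge\Phi-O(\log(2+\Phi)).$$
*This holds already for instances with $r=c$ and at most $m+3$ states, where both candidates are optimal from every state at $\lambda^\star=1$.*

**Proof** We may assume $\Phi\ge200$. Set
$$n=\lfloor\Phi-7\log\Phi\rfloor,\qquad M=n^72^n,\qquad k=\big\lfloor\sqrt{2(L-4)}\big\rfloor,\qquad W=\lceil2^{10}n^22^{n-k}\rceil.$$
Then
$$n\ge128,\qquad M\le m,\qquad 1+\ln M\le n,\qquad W\le M/(8n^3).$$
Also $k\ge\sqrt{2L}-4$. Hence, if $W>1$,
$$10nW\le2^{15}n^32^{n-k}\le2^{19}\Phi^{-4}\sqrt H\le\sqrt H.$$
This leaves two cases.

- In the *long case*, $H\ge100n^2W^2$. Put $\zeta=10n/H$ and $\kappa=1-1/(10n)$.
- Otherwise $W=1$, and we are in the *short case*. Put $\zeta=0$ and $\kappa=1/2$.

Define
$$\varphi_i=\frac{1-1/(10n)}{1+18n^22^i/W},\qquad U=\prod_{i=1}^n\varphi_i,\qquad B=\frac{\gamma\kappa^{n-1}}2.$$

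We defeat any procedure making $n-3$ calls on an instance with $M$ differing states. List $\pi_1$, $\pi_2$, the submitted policies and the output as $x^1,\dots,x^n$. We assign each a sign $\sigma_i$ when it appears, and declare its cost to be $B(1+\sigma_iU)$. The CMDP is built afterwards.

*Step 1: the declared costs miss the budget.* We have $(1-1/(10n))^n\ge0.9$. In the long case, also $\kappa^{n-1}\ge0.9$. In the short case, use $2(1+18n^22^i)\le1+64n^22^i$. In both cases,
$$BU\ge\frac15\prod_{i=1}^n\Big(1+\frac{64n^22^i}W\Big)^{-1}\ge\frac15\prod_{j\le k-4}(1+2^j)^{-1},$$
where $j$ ranges over all integers up to $k-4$. Induction on $k\ge0$ gives $\sum_{j\le k-4}\log(1+2^j)\le k^2/2+0.2$. Since $2^{-k^2/2}\ge16\tau$,
$$BU>5\tau/2.\tag{3}$$

*Step 2: choosing the signs.* Let $u_i$ be the mean of the coordinates of $x^i$, and let $I_0=[1/3,2/3]$. Set $\sigma_i=-1$ if $u_i$ is at most the midpoint of $I_{i-1}$, and $\sigma_i=+1$ otherwise. In particular, $\sigma_1=-1$ and $\sigma_2=+1$. Let $I_i$ be the subinterval of length $\frac12(1-\frac1n)|I_{i-1}|$ at the right end of $I_{i-1}$ if $\sigma_i=-1$, and at the left end otherwise.

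Call $i<j$ an *opposite pair* if $\sigma_i\ne\sigma_j$. The midpoint of $I_{j-1}$ lies in $I_i$. So the mean of the positive member exceeds that of the negative member by at least
$$\frac{|I_{i-1}|}{2n}\ge\delta_i:=\frac{2^{-i}}{9n}.\tag{4}$$

*Step 3: choosing the coins.* Call two coins *twins* if they have the same bias under each of $x^1,\dots,x^n$. For each opposite pair $i<j$, we find an integer $1\le w\le W$ and a number $\Delta\in(0,1]$ with
$$w\Delta\ge W\delta_i/n,\tag{5}$$
together with $2w-1$ pairs of twins. Each of these coins has bias at least $\Delta$ higher under the positive member than under the negative member. All coins, over all opposite pairs, have disjoint supports.

Sort the coordinate differences, positive member minus negative member, as $d_1\ge\dots\ge d_M$. Choose $\ell$ to maximize $\ell d_\ell$, and put $\Delta=d_\ell$. By (4),
$$\delta_iM\le\sum_{l=1}^M\frac{\ell\Delta}l\le n\ell\Delta.$$
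Thus $\Delta\ge\delta_i/n$ and $\ell\ge\delta_nM/n\ge4n^3$. Take $w=\min\{W,\lfloor\ell/(4n^3)\rfloor\}$. If $w=W$, then (5) is immediate. Otherwise $w\Delta\ge\ell\Delta/(8n^3)\ge\delta_iM/(8n^4)$, which also gives (5).

Give this pair $2w-1$ blocks of $n+2$ states among its top $\ell$ coordinates. This uses at most $4nw\le\ell/n^2$ states. There are fewer than $n^2$ opposite pairs, so serving them in increasing order of $\ell$ lets us keep all blocks disjoint.

A block gives $n+2$ vectors $(x_s^1,\dots,x_s^n)\in\mathbb R^n$. By Radon's theorem, they split into two groups whose convex hulls meet. The two corresponding convex combinations are the required twins.

*Step 4: a test for each opposite pair.* Run a walk on $\{-w,\dots,w\}$ from $0$, with one pair of twins assigned to each interior position. At each step, flip one of the twins of the current position, obtaining $a\in\{0,1\}$. With probability $\zeta$, abort and set $T=0$. Otherwise step up with probability
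$$\frac12+\frac{\Delta}{2(p^+-p^-)}\Big(a-\frac{p^++p^-}2\Big),$$
and down with the complementary probability. Here $p^\pm$ are the biases under the two members of the pair. The expression lies in $[0,1]$ because $p^+-p^-\ge\Delta$. On reaching $\pm w$, stop and set $T=\pm1$.

Under the positive and negative members, the drift is $+\beta$ and $-\beta$, where $\beta=\Delta/2$. By symmetry, $\mathbb ET=\pm\varphi$ for some $\varphi$.

To bound $\varphi$, consider the walk with drift $\beta$ and no aborts, and let $D$ be its duration. A path exiting at $w$ is $((1+\beta)/(1-\beta))^w$ times as likely as its mirror image. So the exit sign is independent of $D$ and has mean $\tanh(w\operatorname{artanh}\beta)$. This mean is at most $w\beta$, and Wald's identity gives $\mathbb ED\le w^2$. Therefore
$$\varphi=\tanh(w\operatorname{artanh}\beta)\,\mathbb E(1-\zeta)^D\ge\frac{1-\zeta W^2}{1+1/(w\beta)}\ge\varphi_i\ge\varphi_j.\tag{6}$$
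We used $\tanh y\ge y/(1+y)$, the bound $\zeta W^2\le1/(10n)$, and (5).

*Step 5: the tournament.* For a set $J$ of surviving indices, put $U_J=\prod_{l\in J}\varphi_l$. We define a random sign $Y_J$ recursively.

If all survivors have the same sign $\sigma$, draw $Y_J$ with mean $\sigma U_J$. Otherwise let $i$ be the first negative survivor and $j$ the first positive one. Run their test, with its parameter $\varphi$, and put
$$a_i=\frac{\varphi_i}2\Big(1+\frac T\varphi\Big),\qquad a_j=\frac{\varphi_j}2\Big(1-\frac T\varphi\Big).$$
By (6), $|a_i|+|a_j|\le\max\{\varphi,|T|\}\le1$. With probability $|a_i|$, return $\operatorname{sign}(a_i)Y_{J\setminus i}$. With probability $|a_j|$, return $\operatorname{sign}(a_j)Y_{J\setminus j}$. Otherwise return a fair sign.

Fix one of the policies $x^l$, and put $y_J=\mathbb EY_J/U_J$ and $v=\mathbb ET/\varphi$. Then
$$y_J=\frac{1+v}2\,y_{J\setminus i}+\frac{1-v}2\,y_{J\setminus j}.$$
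We claim that $y_J=\sigma_l$ whenever $l\in J$, by induction on $|J|$. If $l=j$, then $v=1$ and only the first term remains. If $l=i$, then $v=-1$ and only the second remains. Otherwise $y_{J\setminus i}=y_{J\setminus j}=\sigma_l$, and the coefficients sum to one. Hence the output $Y=Y_{\{1,\dots,n\}}$ has mean $\sigma_lU$ under $x^l$.

*Step 6: the CMDP.* Each reachable $J$ containing both signs is determined by its pair $(i,j)$, so each test belongs to one $J$. Implement the tournament as a machine whose nodes record $J$, the position of the walk, and the product of the signs collected so far. Two nodes that differ only in this product receive the two twins. Under each $x^l$ they behave identically, so Step 5 applies. The machine accepts when $Y=+1$.

Give the nodes of $J$ weight $\kappa^{|J|-1}$, and give the start node weight $\gamma\kappa^{n-1}=2B$. In the long case, each step leaves the current test with probability at least $\zeta$. The left side of (2) is then at most $1-\zeta+\zeta\kappa=\gamma$. In the short case, every step leaves the test, and the left side is at most $1/2\le\gamma$.

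Lemma 3 yields a CMDP with $\mathcal C(x^l)=B(1+\sigma_lU)$ for every $l$. All our answers were exact for this CMDP, and by (3) the output violates (1). ■

In these instances the candidates may themselves be close to the budget, and they need not be optimal at multipliers other than $\lambda^\star$. At long horizons, both features can be removed.

**Theorem 3** *Let $H\ge10^4L$, and let $m$ be unrestricted. Deterministic procedures need $\Psi-O(\log\Psi)$ exact evaluations even on instances where $\mathcal C(\pi_1)=0$ and $\mathcal C(\pi_2)\ge1/2$, the policy $\pi_1$ is optimal from every state for all $\lambda\ge\lambda^\star$, and $\pi_2$ is optimal from every state for all $\lambda\le\lambda^\star$.*

**Proof** Use the parameters above with $\Phi=\Psi$. We are in the long case even if $W=1$, because $100n^2\le50\log^2H+400L\le H$. Put $D=\lceil2L\rceil$. We make two changes.

First, choose the coins online. Begin with $(n^2W+2D)2^n$ coins, each supported on its own state. When $x^i$ appears, sort the current coins by their bias under $x^i$, and let $u_i$ be a median. Match the lower half with the upper half, and replace each matched pair by a convex combination with bias $u_i$. This preserves all earlier biases.

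At the end, there are $n^2W+2D$ coins with disjoint supports, and each has bias $u_i$ under $x^i$ for every $i$. Use these $u_i$ in Step 2. Step 3 then holds with $w=W$ and $\Delta=\delta_i$, and at least $2D$ coins are left over.

Second, after obtaining $Y$, flip $D$ further coins. If $Y=+1$, accept when at least one shows $1$. If $Y=-1$, accept when all show $1$. Give a node with $j$ flips remaining weight $\gamma^j$, and multiply the earlier node weights by $\gamma^D$. Condition (2) still holds. With the new budget $B'=\gamma^DB$,
$$\mathcal C(x^i)=B'\Big[(1+\sigma_iU)\big(1-(1-u_i)^D\big)+(1-\sigma_iU)u_i^D\Big].$$
This number is known as soon as $x^i$ appears, and we give it as the answer.

If $\sigma_i=+1$, then $u_i>1/3$. If $\sigma_i=-1$, then $u_i\le2/3$. Since $(2/3)^D\le\tau$ and $\gamma^D\ge0.99$, inequality (3) gives
$$|\mathcal C(x^i)-B'|\ge\gamma^D(BU-\tau)>\tau.$$

Finally, from every node, $\pi_1$ accepts with probability zero and $\pi_2$ with probability one. By Lemma 3, they minimize and maximize the cost from every state, and $\mathcal C(\pi_2)=2B'\ge1/2$. The penalized reward is $(1-\lambda)c$, so the claims hold with $\lambda^\star=1$. ■

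## 5. Randomized Mixing

The adversary above shapes the cost around the submitted policies, which it cannot do when they are random. In this section, $m$ is unrestricted and answers may have arbitrary errors of size at most $\tau^2$. A procedure must satisfy (1) with probability at least $2/3$ on every instance. For small $\tau$, Theorems 1 and 2 show that the deterministic complexity in this model is still $\Psi+O(\log\Psi)$.

**Theorem 4** *For all $H\ge2$ and all $\tau$ below an absolute constant, the optimal number of calls for randomized procedures in this model is*
$$\Theta\big(\log H+\sqrt{L/\log L}\big).$$

The two propositions below prove this, since $\log L=o(\sqrt{L/\log L})$.

**Proposition 1** *Under the hypotheses of Theorem 4, $\frac12\log H+O(\sqrt{L/\log L})$ calls suffice.*

**Proof** Stop whenever an observed value of $g$ has modulus at most $\tau/2$. First bisect to a bracket of length at most $b/16$. Let $p$ be the Taylor polynomial of $g$ of degree $D=\lceil2L\rceil+2$ at its left endpoint. By Lemma 1, $|p-g|\le\tau^2$ within distance $b/2$ of that endpoint, and all later calls lie in this range.

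Unless we stop, each observed value therefore has the sign of $p$, and the logarithm of its modulus is within $8\tau$ of $\ln|p|$. In particular, every bracket contains a root of $p$.

Put $K=\lceil L^{1/4}\rceil$. We proceed in rounds of at most six calls. In each round, rescale the current bracket to $I=[0,1]$.

1. Evaluate at points $v_1,v_2,v_3$ drawn uniformly from $[2,3]$, $[4,5]$, $[6,7]$. Let $y_j$ be the natural logarithm of the modulus of the $j$th value.
2. Choose $\hat z\in I$ so that $\psi(\hat z)$ is closest to $(y_3-y_2)/(y_2-y_1)$, or arbitrarily if this ratio is undefined. Here
$$\psi(z)=\ln\frac{v_3-z}{v_2-z}\Big/\ln\frac{v_2-z}{v_1-z}.$$
3. Evaluate at $1/2$ and at those of $\hat z\pm K^{-1/2}$ that lie in $I$. Among the resulting pieces of $I$, keep a bracket.

For the analysis, give each complex root $z$ of $p$ the weight $|I|/(|I|+\operatorname{dist}(z,I))$. Let $\nu(I)$ be the total weight, counted with multiplicity. Then $1\le\nu(I)\le D$, and no weight increases as the bracket shrinks. Call $I$ *clustered* at $z_0\in I$ if the roots farther than $1/K$ from $z_0$ have total weight at most $\nu(I)/K$.

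Suppose $I$ is not clustered at any point. Take a later bracket $J$ with $|J|\le1/(4K)$, and take $z_0\in J$. For $|z-z_0|>1/K$, the new weight of $z$ is at most $|J|/|z-z_0|$, and the old weight is at least $1/(1+|z-z_0|)$. So each such weight at least halves, and
$$\nu(J)\le\Big(1-\frac1{2K}\Big)\nu(I).\tag{7}$$

Now suppose $I$ is clustered at $z_0$. Let $d\ge\nu(I)/2$ be the number of roots within $1/K$ of $z_0$. Each of them has $\ln|v_j-z|=\ln(v_j-z_0)+O(1/K)$. Each other root has
$$\mathbb E\,\big|\ln|v_j-z|-\ln(1+|z-z_0|)\big|=O\big(1/(1+|z-z_0|)\big).$$
This follows by expansion when $|z-z_0|\ge16$, and by integrability of the logarithm otherwise. Sum over the roots and apply Markov's inequality. With probability at least $1/2$, either we stop or
$$y_j=d\ln(v_j-z_0)+\text{const}+O(d/K),\qquad j=1,2,3.$$
In the latter event, the observed ratio is $\psi(z_0)+O(1/K)$.

The numerator and denominator of $\psi$ are the integrals of $1/(v-z)$ over $[v_2,v_3]$ and $[v_1,v_2]$. Their logarithmic derivatives are weighted averages of $1/(v-z)$ over these intervals, so $\psi'<0$. By compactness, $\psi'$ is uniformly bounded away from zero. Hence $|\hat z-z_0|=O(1/K)$, which is at most $K^{-1/2}/2$ for small $\tau$.

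The new bracket then either has length at most $2K^{-1/2}$, or lies at distance at least $K^{-1/2}/2$ from $z_0$. In the second case, the weights of the $d$ nearby roots at least halve for any later bracket with $|J|\le1/(4K)$, and (7) holds again.

Thus, given the past, each round has probability at least $1/2$ of stopping, shrinking the bracket by the factor $2K^{-1/2}$, or guaranteeing (7). Every round at least halves the bracket, so (7) takes effect within $\lceil\log4K\rceil$ rounds. Since $1\le\nu\le D$, only $O(K\log K\log D)$ rounds are of the last kind.

Put $s=\lceil\sqrt{L\log L}\rceil$. The expected number of rounds needed to reach length $2^{-s}b$ is
$$O\big(s/\log K+K\log K\log D\big)=O\big(\sqrt{L/\log L}\big).$$
Finish with Algorithm 1 and $k=\lceil(L+3)/s\rceil$. Lemma 2 gives (1), and Markov's inequality turns the expected count into a fixed one. ■

**Proposition 2** *Under the hypotheses of Theorem 4, every randomized procedure needs at least $\frac12\log(H/L)-O(1)$ calls, and also $\Omega(\sqrt{L/\log L})$ calls.*

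**Proof** As before, let $n$ count the calls, the two candidates and the output.

*Reduction to common weights.* Consider a family of machines with the same nodes and start weight. Give each node the uniform coin on its own group of states. The groups have equal size and form a uniformly random partition. When the procedure submits $x$, answer as for $\pi[t]$, where $t$ is the mean of $x$, with error at most $\tau^2/2$.

These answers do not depend on the partition. For large enough groups, Hoeffding's inequality shows that, with probability $0.99$, every group mean of each of the $n$ policies is within $\tau^2/(2H)$ of its overall mean. By coupling, changing all biases by at most $\epsilon$ changes the cost by at most $H\epsilon$. So on this event all answers are legal.

It therefore suffices to rule out procedures that submit only weights $t$, receive answers with error at most $\tau^2/2$, and reach tolerance $2\tau$ with probability $0.65$. We use random instances, so we may fix the procedure's random bits.

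*The first bound.* Let the machine flip $D=\lfloor H/2\rfloor$ coins and accept if at least $zD$ show $1$. Give a node with $j$ flips remaining weight $\gamma^j$, and give the start node weight $\gamma^{D+1}\ge1/4$. Let $B=\gamma^{D+1}/2$ and $\epsilon=\sqrt{2L/D}$. Draw $z$ uniformly from a maximal grid of spacing $3\epsilon$ in $[1/3,2/3]$.

If $|t-z|>\epsilon$, Hoeffding's inequality allows the answer $0$ or $2B$, and $t$ is not a solution. Until it comes within $\epsilon$ of $z$, the procedure thus follows a binary tree with fewer than $2^n$ nodes. Each node is within $\epsilon$ of at most one grid point. Hence $2^n=\Omega(1/\epsilon)$.

*The second bound: the instances.* Let $n$ be large, and put $d=4n+1$ and $\Gamma=d^5$. Define
$$f_j(u)=\Gamma^{-j^2/2}u^{d-j}\quad(0\le j\le d),\qquad F(t)=\sum_j\xi_jf_j(t-z).$$
Here $z$ is uniform on $[1/3,2/3]$. Independently, $\xi$ is Gaussian with covariance $\Gamma^{-2}I$ and mean $\bar\xi$, where $\bar\xi_j$ is $1$ for even $j$ and $0$ for odd $j$. Call $\xi$ *good* if $\|\xi-\bar\xi\|_2\le d/\Gamma$. This has probability $1-O(1/d)$.

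For even $j$, the term $f_j(u)$ has the sign of $u$. For odd $j<d$, we have $|f_j|=\sqrt{\Gamma|f_{j-1}f_{j+1}|}$. Also $|f_d|\le\sqrt\Gamma\,|f_{d-1}|$ when $|u|\ge\Gamma^{-d}$. For good $\xi$ the even terms therefore dominate, and
$$\operatorname{sign}(t-z)F(t)\ge\tfrac12\Gamma^{-d^2}\qquad\text{whenever }|t-z|\ge\Gamma^{-d}.\tag{8}$$

For good $\xi$, write $F(t)=\sum_la_lt^l$, where $\sum|a_l|\le2^{d+2}$. Let a machine choose $l$ with probability $2^{-d-2}|a_l|$, flip $l$ coins, and output $\operatorname{sign}(a_l)$ if all show $1$. In every other event it outputs a fair sign. It accepts on $+1$. Weighting nodes by the flips remaining, Lemma 3 gives
$$\mathcal C(\pi[t])=B\big(1+2^{-d-2}F(t)\big),\qquad B=\gamma^{d+1}/2.$$
Take $n$ to be a small enough constant times $\sqrt{L/\log L}$. Then (8) shows that tolerance $2\tau$ requires $|t-z|<\Gamma^{-d}$.

It remains to show that, even with exact values of $F$, the weights $t_1,\dots,t_n$ satisfy
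$$|t_l-z|\ge\Gamma^{-4l}\tag{9}$$
for all $l$ with probability $1-o(1)$. We may assume the weights are distinct.

*The second bound: a small shift of $z$ can be hidden.* Suppose (9) holds for $l\le q$, where $1\le q<n$. Put $u_l=t_l-z$ and $s=4q+1$. Let $A_z$ be the matrix $(f_j(u_l))_{l,j}$, which has full row rank. Let $\alpha_j$ be the least norm of a vector $v$ such that $A_zv$ equals column $j$ of $A_z$. We claim that
$$\alpha_j\le\Gamma^{-(j-s)_+^2/2}.\tag{10}$$

This is clear for $j\le s$. For $j>s$, use that $f_j(u)\prod_l(1-u/u_l)$ vanishes at every $u_l$. By (9), the coefficient of $u^i$ in $\prod_l(1-u/u_l)$ has modulus at most $q^i\Gamma^{4qi-i(i-1)/2}$. Also $u^if_j=\Gamma^{-ij+i^2/2}f_{j-i}$. Hence
$$\alpha_j\le\sum_{i=1}^qq^i\,\Gamma^{-i(j-s+1/2)}\alpha_{j-i}.$$
With $a=j-s$, we have $(a-i)_+^2\ge a^2-2ai$. By induction, the right side is at most $\Gamma^{-a^2/2}\sum_{i\ge1}(q/\sqrt\Gamma)^i$, which proves (10).

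Now let $|z'-z|\le\Gamma^{-s-2}$. Expand $f_j(t-z')$ in the basis $f_{j+i}(t-z)$. The coefficient for $i=0$ is one, and the others have modulus at most
$$(d|z'-z|)^i\,\Gamma^{((j+i)^2-j^2)/2}.$$
The last exponent is at most $si+(j+i-s)_+^2/2$. By (10), each column of $A_{z'}-A_z$ is thus $A_zv$ for some $v$ with $\|v\|\le\sum_{i\ge1}(d/\Gamma^2)^i$. Therefore
$$A_{z'}=A_z(I+E),\qquad\|E\|\le2d^2/\Gamma^2.\tag{11}$$

*The second bound: the posterior stays spread out.* Let $y$ be the vector of the first $q$ observed values of $F$. Each weight is a function of the earlier answers. By the chain rule, the posterior density of $z$ is proportional to $\mathcal L(z)$, the density of $A_z\xi$ at $y$ with the realized weights held fixed.

Call $z$ *regular* if (9) holds for $l\le q$ and $y=A_z\xi$ for some good $\xi$. Fix a regular $z$. Write $A_z=GP$, where $G$ is invertible and $P$ has orthonormal rows, and change variables to $\tilde y=\Gamma(G^{-1}y-P\bar\xi)$.

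Under $z$, the vector $\tilde y$ is standard Gaussian, and its observed value has norm at most $d$. Under $z'$, by (11), it is Gaussian with mean of norm $O(d^3/\Gamma)$ and covariance $I+O(d^2/\Gamma^2)$. The two log densities at the observed value differ by $O(d^4/\Gamma)=o(1)$. Thus $\mathcal L(z')\ge\mathcal L(z)/2$ whenever $|z'-z|\le\Gamma^{-4q-3}$.

It follows that the posterior density is at most $2\Gamma^{4q+3}$ at every regular point. This bound also holds for $q=0$. So the probability that $z$ is regular and (9) fails at $l=q+1$ is at most $4/\Gamma$. Summing over $q$ and adding the probability that $\xi$ is not good gives $o(1)$. ■

## 6. Discussion and Implementation

**The original search rules.** Bisection in $t$ needs $L-O(1)$ calls when the cost is linear with a fixed slope and meets the budget at $t=1/3$. Linear interpolation, the default in Algorithm 3 of Chen et al. (2020), can be much slower.

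To see this, take $D=\lceil L\rceil$, $H\ge2(D+1)$ and $B=2\tau$. A chain of $D$ states gives $\mathcal C(\pi[t])=\gamma^{D+1}t^D$. By convexity, the right endpoint of the search never moves. Each step increases $t$ by at most $B/\gamma^{D+1}\le4\tau$, while a solution needs $t\ge1/2$. The rule therefore makes at least $1/(8\tau)$ calls.

**The value of splitting.** When the candidates differ in one state, one exact call suffices. Theorems 1 and 2 quantify the cost of losing this property. To leading order, each doubling of $m$ adds one call until the count reaches $\Psi$. The hard instances have many optimal policies and a single initial state, so they do not contradict the splitting theorem of Chen et al. (2020).

**Scope.** We count evaluations, not samples. The lower bounds do not cover procedures that inspect trajectories or value tables, or that change the initial distribution. They also require a stationary output, since choosing one candidate at random for a whole episode needs no further calls. The constants in the lower-order terms are large, and we have not optimized them.

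## 7. Conclusion

We have determined the number of cost evaluations needed for feasibility mixing when only discounted totals are observed. For deterministic procedures, it is $\Phi$ up to an additive $O(\log(2+\Phi))$. Binary search over states attains this when the candidates differ in few states, and angular bisection followed by one interpolation attains it otherwise. With unrestricted state spaces and evaluation error $\tau^2$, randomization improves the dependence on the tolerance by a factor of order $\sqrt{\log\log(1/\tau)}$, and by no more.

## References

Eitan Altman. *Constrained Markov Decision Processes*. CRC Press, 1999.

Ershad Banijamali, Yasin Abbasi-Yadkori, Mohammad Ghavamzadeh, and Nikos Vlassis. Optimizing over a restricted policy class in MDPs. In *International Conference on Artificial Intelligence and Statistics*, 2019. arXiv:1802.09646.

Frederick J. Beutler and Keith W. Ross. Optimal policies for controlled Markov chains with a constraint. *Journal of Mathematical Analysis and Applications*, 112:236–252, 1985.

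Miguel Calvo-Fullana, Santiago Paternain, Luiz F. O. Chamon, and Alejandro Ribeiro. State augmented constrained reinforcement learning: Overcoming the limitations of learning with rewards. arXiv:2102.11941, 2021.

Haoxian Chen, Henry Lam, Fengpei Li, and Amirhossein Meisami. Constrained reinforcement learning via policy splitting. In *Asian Conference on Machine Learning*, PMLR 129:209–224, 2020.

Robert Dadashi, Adrien Ali Taïga, Nicolas Le Roux, Dale Schuurmans, and Marc G. Bellemare. The value function polytope in reinforcement learning. In *International Conference on Machine Learning*, 2019.

Eugene A. Feinberg and Uriel G. Rothblum. Splitting randomized stationary policies in total-reward Markov decision processes. *Mathematics of Operations Research*, 37(1):129–153, 2012.

Martin E. Hellman and Thomas M. Cover. Learning with finite memory. *Annals of Mathematical Statistics*, 41:765–782, 1970.

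Michael Lu, Max Qiushi Lin, Mo Chen, and Sharan Vaswani. Augmented Lagrangian method for last-iterate convergence for constrained MDPs. arXiv:2605.11694, 2026.

Dye-Jyun Ma, Armand M. Makowski, and Adam Shwartz. Stochastic approximations for finite-state Markov chains. *Stochastic Processes and their Applications*, 35:27–45, 1990.

Elchanan Mossel and Yuval Peres. New coins from old: Computing with unknown bias. *Combinatorica*, 25:707–724, 2005.

Erich Novak, Klaus Ritter, and Henryk Woźniakowski. Average-case optimality of a hybrid secant-bisection method. *Mathematics of Computation*, 64:1517–1539, 1995.

Michael Sagraloff. When Newton meets Descartes: A simple and fast algorithm to isolate the real roots of a polynomial. In *International Symposium on Symbolic and Algebraic Computation*, 2012. arXiv:1109.6279.

Krzysztof Sikorski. Bisection is optimal. *Numerische Mathematik*, 40:111–117, 1982.
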